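# When bias backfires in dissensus: allocation laws for nonlinear opinion dynamics on quasi-random and dense random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many agents a common bias $b$ recruits to the task it favors, in competitive nonlinear opinion dynamics (NOD) with $\tanh$ saturation and attention $u>|b|$. We give two answers, each valid for every stable equilibrium. First, fix the model parameters. On quasi-random graphs with edge density bounded away from one, the recruited fraction is $(1-b/u)/2$ up to an explicit spectral error, so it *decreases* with the bias. Second, on large dense Erdős–Rényi graphs we take $u=\kappa u^*$, where $u^*$ is the dissensus threshold and $\kappa>1$ is fixed and sufficiently close to one. With $\beta=b/u$ and $\beta_c^2=1-1/\kappa$, the fraction is $\frac12-\sqrt{2/\pi}\,(\beta+O(\beta_c^2))\sqrt{\beta_c^2-\beta^2}$ for $|\beta|<\beta_c$. We find its exact limit for $\beta_c<|\beta|<1$. In the first regime, a constant bias approximately attains a target allocation, while integral feedback with the intuitive sign can send almost every agent to the wrong task.

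## I. INTRODUCTION

We study how a scalar bias divides a network of competing agents between two tasks. Paine, Bizyaeva and Benjamin [1] proposed to control this division by running NOD [2] in its dissensus regime and adapting a bias shared by all agents. Their controller presumes that raising the bias for a task adds agents to that task. They support this with a linearized analysis, and conjecture it for the nonlinear model. Both statements assume that the least adjacency eigenvector has a special structure and that only one mode is unstable.

In their population game, however, the graph is redrawn at random in every round, and the attention is a fixed multiple of its threshold. On a large graph many modes are then unstable. This raises two questions. Does the bias still determine the allocation, whichever graph is drawn and whichever stable equilibrium is reached? If so, what is the curve?

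Existing results on NOD do not give this curve. Eigenvector descriptions of opinion patterns [2], [3] are local to a bifurcation on a fixed graph. Graphon approximations [4], [5] treat large networks but leave antagonistic interactions to future work. The dissensus studied here is also invisible in the graphon, which is constant. The recent allocation study [6] places the bias inside the saturation and examines the group's allocation in simulation.

The closest ideas come from neuroscience and spin glasses. Strong inhibition pins the mean activity of a balanced network [7], and inhibitory populations can respond paradoxically to input [8]. Lemma 1 below is a version of this pinning, but the mean opinion does not determine how many opinions are positive. On a random graph, our equilibrium equations are the "naive mean-field" equations [9] at fixed magnetization. Their fixed points, and glassy phases of balanced networks, have been studied by non-rigorous methods [10], [11]. Rigorous first-moment bounds on the empirical laws of critical points appear in [12], [13] for Gaussian models in statistics. Universality of local optima is studied in [14]. We borrow these strategies. To our knowledge the allocation laws are new.

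We make three contributions. First, Theorem 1 proves a reversed linear law on quasi-random graphs, with a finite-size error bound. Second, Theorem 2 finds the allocation curve on dense Erdős–Rényi graphs just above threshold, where the reversal is already present. Its proof rests on an entropy inequality for all stable equilibria. Third, Corollary 1 gives the consequences of the first law for bias control. We do not address Conjecture 1 of [1] under its own hypotheses, which differ from ours.

Section II collects tools and Section III states the model. Section IV contains the results and proofs, Section V gives examples, and Section VI concludes.

## II. MATHEMATICAL NOTATION AND PRELIMINARIES

For $v\in\mathbb R^N$ let $\langle v\rangle=N^{-1}\sum_i v_i$. Products and functions of vectors act entrywise, and $\mathbf 1$ is the vector of ones. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Graphs are simple and undirected, with adjacency matrix $A$ and least eigenvalue $\lambda^*$.

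We write $G$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $\mathcal W_1,\mathcal W_2$ for the Wasserstein distances. The relative entropy of the law of $Z$ with respect to that of $G$ is $\mathrm{KL}(Z)$. Constants $C$ may change from line to line.

### A. Random Graphs

Fix $p\in(0,1)$ and let $\mathcal G_N\sim\mathcal G(N,p)$ be independent Erdős–Rényi graphs. Define the Wigner matrix $H$ by
$$A=p(\mathbf 1\mathbf 1^T-I)-\varsigma H,\qquad \varsigma=\sqrt{Np(1-p)}.\tag{1}$$

**Proposition 1.** *The following hold as $N\to\infty$.*

*(i) [15] Almost surely $\|H\|\to2$, and the spectral law of $H$ tends to the semicircle law on $[-2,2]$. By interlacing, $\lambda^*/\varsigma\to-2$.*

*(ii) [16] For $\zeta>2$ and deterministic unit vectors $v$, we have $v^T(\zeta I-H)^{-1}v\to(\zeta-\sqrt{\zeta^2-4})/2<1$ in probability, uniformly in $v$.*

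*(iii) [17] Let $D$ be deterministic and diagonal, with entries in $[0,1]$ whose empirical law tends to that of $V$. Almost surely the spectral law of $D^{1/2}HD^{1/2}$ tends to a law $\nu$. For $\operatorname{Im}\zeta>0$, its transform $T(\zeta)=\int(\zeta-t)^{-1}d\nu(t)$ satisfies*
$$\zeta T=1+m^2,\qquad m=\mathbb E\frac{V}{\zeta-Vm}\tag{2}$$
*for some $m=m(\zeta)$ with $\operatorname{Im}m\le0$.*

*(iv) [18, Theorem 2.4, with linear updates] Let $e_0=\mathbf 1$, $e_1=H\mathbf 1$ and $e_{j+1}=He_j-e_{j-1}$. For each $j$, the joint empirical law of $(e_1,\dots,e_j)$ tends almost surely in $\mathcal W_2$ to $\mathcal N(0,I_j)$.*

### B. Concentration and Entropy

**Proposition 2** (see [19]).

*(i) (Talagrand) A convex $L$-Lipschitz function of independent $\{0,1\}$ variables deviates by $t$ from its mean or median with probability at most $Ce^{-t^2/(CL^2)}$.*

*(ii) (Donsker–Varadhan) $\mathrm{KL}(Z)=\sup_\psi\{\mathbb E\psi(Z)-\log\mathbb Ee^{\psi(G)}\}$, where $\psi$ ranges over bounded Lipschitz functions.*

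*(iii) (Talagrand, Pinsker) The $\mathcal W_2$ distance and the total variation distance between the laws of $Z$ and $G$ are both at most $\sqrt{2\,\mathrm{KL}(Z)}$.*

## III. BACKGROUND: THE BIASED DISSENSUS MODEL

The model simulated in [1] is
$$\dot x=-dx+u\tanh\big((\alpha I+\gamma A)x\big)+b\mathbf 1,\qquad d,u>0,\quad\alpha\ge0,\quad\gamma<0.$$
Without bias, the neutral state loses stability at $u^*=d/(\alpha+\gamma\lambda^*)$ [2]. Measuring opinions in units of $u/d$ and time in units of $1/d$ gives
$$\dot x=-x+\tanh(Mx)+\beta\mathbf 1,\qquad M=aI-gA,\tag{3}$$
where $a=u\alpha/d$, $g=u|\gamma|/d$ and $\beta=b/u$. We use these units throughout.

Agent $i$ performs task 1 if $x_i\ge0$. The *allocation* is
$$y(x)=N^{-1}\#\{i:x_i\ge0\}.$$
At an equilibrium, $s=x-\beta\mathbf 1=\tanh(Mx)$ has entries in $(-1,1)$. Thus $y=1$ when $\beta\ge1$ and $y=0$ when $\beta\le-1$, as in [1, Lemma 2]. From now on $|\beta|<1$, so $|x_i|<2$.

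Let $S=\operatorname{diag}(1-s_i^2)$. The Jacobian $-I+SM$ is similar to a symmetric matrix. We call an equilibrium *stable* if the Jacobian has no positive eigenvalue, that is, if
$$S^{1/2}MS^{1/2}\preceq I.\tag{4}$$
This includes all Lyapunov stable equilibria. The next fact is standard.

**Proposition 3.** *From almost every initial state, (3) converges to a stable equilibrium.*

*Proof.* The vector $s=x-\beta\mathbf 1$ eventually stays in a compact subset of $(-1,1)^N$. There $\dot x=-\Lambda\nabla\mathcal V$, where
$$\mathcal V=\sum_i\int_0^{s_i}\operatorname{artanh}t\,dt-\tfrac12x^TMx$$
is Hopfield's potential [20], and $\Lambda$ is diagonal with entries between two positive constants. Since $\mathcal V$ is analytic, the trajectory converges [21]. By the center-stable manifold theorem, the states attracted to equilibria with a positive eigenvalue lie in countably many submanifolds of positive codimension. ∎

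## IV. MAIN RESULTS: THE ALLOCATION CURVE IN DISSENSUS

Our goal is to determine $y$ from $\beta$ without knowing which stable equilibrium is reached. The mechanism is the same in both regimes. Competition holds the mean opinion near zero, while the bias moves the range of opinions to $(\beta-1,\beta+1)$. For $\beta>0$, positive opinions can be stronger than negative ones, so fewer of them are needed to balance the mean.

### A. Equilibria Analysis on Quasi-Random Graphs

**Assumption 1.** *The graph has an edge, and $\|A-\rho\mathbf 1\mathbf 1^T\|\le\lambda$ for some $\rho=k/N\in(0,1)$.*

For a $k$-regular graph, $\lambda$ bounds the nontrivial eigenvalues in absolute value. Regularity is not required. *Quasi-random* means that $\lambda/k$ is small.

We first bound the mean opinion, and then show that stability forces most agents to saturate.

**Lemma 1.** *Under Assumption 1, every equilibrium satisfies*
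$$|\langle x\rangle|\le\frac{4(a+g\lambda)+1/2}{gk(1-|\beta|)}.$$

*Proof.* By the symmetry $(x,\beta)\mapsto(-x,-\beta)$, assume $\langle x\rangle\ge0$. We have
$$\operatorname{artanh}s=Mx=-gk\langle x\rangle\mathbf 1+e,\qquad\|e\|\le2(a+g\lambda)\sqrt N.$$
Multiply entrywise by $1+s$ and average. Since $(1+t)\operatorname{artanh}t\ge-\frac12$ on $(-1,1)$,
$$gk\langle x\rangle\langle1+s\rangle\le\tfrac12+4(a+g\lambda).$$
Finally, $\langle1+s\rangle=1-\beta+\langle x\rangle\ge1-|\beta|$. ∎

**Lemma 2.** *Under Assumption 1, every stable equilibrium satisfies*
$$\bar S:=\langle1-s^2\rangle\le\frac\lambda k+\frac{\lambda+\rho}{gk(1-\rho)}.$$

*Proof.* We pair two positive semidefinite matrices, as is common in bounds on least eigenvalues (compare [22]). By (4) and $a\ge0$, the matrix $Q_1=I+gS^{1/2}AS^{1/2}$ is positive semidefinite. By Assumption 1, so is $Q_2=S^{1/2}(\lambda I+\rho\mathbf 1\mathbf 1^T-A)S^{1/2}$. Using $A_{ii}=0$ and $A_{ij}^2=A_{ij}$,
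$$0\le\operatorname{tr}(Q_1Q_2)=(\lambda+\rho)N\bar S-g(1-\rho)\sum_{i,j}A_{ij}S_{ii}S_{jj}.$$
Since $0<S_{ii}\le1$, Assumption 1 bounds the last sum below by $kN\bar S^2-\lambda N\bar S$. Divide by $N\bar S$. ∎

**Theorem 1 (Reversed Allocation Law).** *Under Assumption 1, for every $|\beta|<1$ and every stable equilibrium of (3),*
$$\Big|y-\frac{1-\beta}2\Big|\le\frac{\mathcal E}{1-|\beta|},\qquad\mathcal E=\frac{5\lambda}{2k}+\frac1{2gk}\Big(4a+\frac12+\frac{\lambda+\rho}{1-\rho}\Big).$$

*Proof.* If $x_i\ge0$, then $s_i\ge-\beta$, so $1-s_i\le(1-s_i^2)/(1-\beta)$. If $x_i<0$, then similarly $1+s_i\le(1-s_i^2)/(1+\beta)$. Averaging gives
$$|2y-1-\langle s\rangle|\le\bar S/(1-|\beta|).$$
Substitute $\langle s\rangle=\langle x\rangle-\beta$ and apply Lemmas 1 and 2. ∎

**Remark.** An edge forces $\lambda\ge1-\rho$. Hence $\mathcal E=O(\lambda/k)$ when $d,u,\alpha,\gamma$ are fixed and $\rho$ is bounded away from one. On $\mathcal G(N,p)$ this is $O(N^{-1/2})$. The limiting curve is a sawtooth: as $b$ rises from $0$ to $u$, the allocation falls from $1/2$ to $0$, and then jumps to $1$.

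If instead $u=\kappa u^*$ on $\mathcal G(N,p)$, Proposition 1(i) gives $\mathcal E\to2/\kappa$. Theorem 1 then proves reversal at $\beta=1/2$ for every $\kappa>16$. Near $\kappa=1$ the agents do not saturate, and a different argument is needed.

### B. An Entropy Constraint on Stable Equilibria

**Assumption 2.** *The graph is $\mathcal G_N$. The numbers $p,d,\alpha,\gamma$, $\kappa\in(1,4/3]$ and $\beta\in(-1,1)$ are fixed, with $u=\kappa u^*(\mathcal G_N)$ and $b=\beta u$.*

This assumption holds in Sections IV-B and IV-C. By Proposition 1(i), almost surely $a\to0$ and $g\varsigma\to\kappa/2$. Therefore
$$M=\tfrac\kappa2(H+R)-gp\mathbf 1\mathbf 1^T,\qquad\|R\|\to0.$$
For an equilibrium put $w=\frac2\kappa Mx$ and $f(t)=\beta+\tanh(\kappa t/2)$. Then
$$x=f(w),\qquad w+c_N\mathbf 1=(H+R)x,\qquad c_N=\tfrac2\kappa gpN\langle x\rangle.\tag{5}$$
Let $D=\operatorname{diag}f'(w_i)=\frac\kappa2S$ and $K=D^{1/2}HD^{1/2}$. At a stable equilibrium, (4) and interlacing show that all eigenvalues of $K$ except the largest are at most $1+o(1)$.

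**Definition 1.** *A* limit *is a subsequence of sizes $N$, with a stable equilibrium for each, along which $c_N\to c$, the largest eigenvalue of $K$ converges, and the empirical law of $w$ tends in $\mathcal W_1$ to the law of some $W$. For a limit we set*
$$X=f(W),\quad V=f'(W),\quad q=\mathbb EX^2,\quad\text{and, if }q>0,\quad r=\mathbb E[X(W+c)]/q.$$

Note that $0<V\le2/3$. Below, $\mathbb E$ refers to limiting variables and $\mathbb E_H$ to the graph.

**Lemma 3.** *Almost surely, every sequence of stable equilibria with $N\to\infty$ contains a limit. In every limit, $\langle w^2\rangle$ is bounded, $\mathbb EX=0$, and $r\le2$ if $q>0$.*

*Proof.* By (5), $\langle(w+c_N\mathbf 1)^2\rangle$ is bounded. If $c_N\to\pm\infty$ along a subsequence, then $\langle x\rangle\to\beta\mp1$. This is impossible, because $\langle x\rangle$ and $c_N$ have the same sign. So $c_N$ and $\langle w^2\rangle$ are bounded, which gives compactness. Since $gpN\to\infty$, we get $\langle x\rangle\to0$. Finally, $r=\lim x^THx/\|x\|^2\le2$. ∎

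**Lemma 4.** *Almost surely, in every limit the spectral law of $K$ tends to a law $\nu$ on $(-\infty,1]$ with $T(\zeta)\le2$ for $\zeta>1$. Moreover, there is $B\in(0,1]$ such that*
$$B=\mathbb E\frac V{1-BV},\qquad\lim_{\zeta\downarrow1}\int\log(\zeta-t)\,d\nu(t)=\mathcal L:=\mathbb E\log(1-BV)+\frac{B^2}2.\tag{6}$$

*Proof.* Since $D$ depends on $H$, we first make Proposition 1(iii) uniform in $D$, using concentration as in [23]. For fixed $D$ and rational $t$, the quantity $N^{-1}\operatorname{tr}|K-tI|$ is a convex $O(1/N)$-Lipschitz function of the edge indicators. A fixed deviation from its mean thus has probability at most $Ce^{-N^2/C}$. The diagonal matrices $D^{1/2}$ with entries in $[0,1]$ have nets of any fixed accuracy with $e^{O(N)}$ elements. So almost surely the deviation tends to zero uniformly in $D$. Hence in every limit the spectral law of $K$ tends to the law $\nu$ of (2). Stability places $\nu$ on $(-\infty,1]$, and $\nu$ has mean zero because $\operatorname{tr}K=0$.

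Taking imaginary parts in (2) gives $\mathbb E|V/(\zeta-Vm)|^2\le1$, so $|m|\le1$. Let $\zeta$ approach a real point greater than $1$. The denominators in (2) stay away from zero, since $|Vm|\le2/3$. Any limiting value of $m$ therefore satisfies (2), and
$$m^2=\zeta T-1=\int\frac{t^2}{\zeta(\zeta-t)}\,d\nu(t).$$
So $m$ is real, and it is positive by (2). Thus $m$ is a smooth decreasing function from $(1,\infty)$ to $(0,1]$, and $T\le2$ there. Put $B=m(1+)$. For $\zeta>1$,
$$\int\log(\zeta-t)\,d\nu(t)=\mathbb E\log(\zeta-Vm)+m^2/2,$$
because both sides have derivative $T$ and equal $\log\zeta+o(1)$ at infinity. Let $\zeta\downarrow1$. ∎

The next lemma says that the input to an agent is close to Gaussian once the echo $BX$ of its own opinion is removed. This subtraction is the Onsager correction of [24].

**Lemma 5 (Entropy Constraint).** *Almost surely, every limit with $q>0$ satisfies*
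$$\mathrm{KL}(Z)\le(r/2-B)^2,\qquad Z=(W+c-BX)/\sqrt q.$$

*Proof.* We bound a smoothed count of equilibria from both sides.

1) *The count.* For rational $\delta\in(0,\frac12)$ define the probability density
$$\chi(t)=\delta^{-1}\big[(1-\delta)\varphi(t/\delta)+\tfrac\delta2\operatorname{sech}^2(t/\delta)\big].$$
It satisfies $|\chi^{(j)}|\le C_\delta\chi$ for $j\le3$, and $\int e^{|t|/\delta}\chi(t)\,dt\le3$.

Take an integer $n_0$ and a set $\mathcal U$ from a countable base of the $\mathcal W_1$ topology. Let $\mathcal S$ consist of those $w\in\mathbb R^N$ with $\langle w^2\rangle\le n_0$ and empirical law in $\mathcal U$. Put
$$F(w)=w+c\mathbf 1-Hf(w),\qquad\mathcal Z=\int_{\mathcal S}\prod_i\chi(F_i(w))\,dw.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$\mathcal Z\le e^{o(N)}\,\mathbb E_H\mathcal Z\tag{7}$$
for all these parameters and all rational $c$. Since $\log\chi$ is Lipschitz, (7) extends to all real $c$.

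Now fix a limit with $q>0$, with equilibria $w^*$, and a bounded Lipschitz function $\psi$. Choose $n_0>\sup\langle(w^*)^2\rangle$ and $\mathcal U$ containing the law of $W$. Choose $\zeta\in(1,2)$ different from the limiting top eigenvalue of $K$. We write "err" for terms that become arbitrarily small, for large $N$, when we first take $\mathcal U$ small and $\zeta$ near $1$, and then take $\delta$ small.

2) *Lower bound.* With $D$ and $K$ evaluated at $w^*$, set
$$\Gamma=(\zeta I-HD)^{-1}=\zeta^{-1}\big(I+HD^{1/2}(\zeta I-K)^{-1}D^{1/2}\big).$$
The choice of $\zeta$ gives $\|\Gamma\|\le C_\zeta$. By Lemma 4, $N^{-1}\log|\det\Gamma|=-\mathcal L+\text{err}$. Also
$$\int\frac{(\zeta-1)^2}{(\zeta-t)^2}\,d\nu(t)\le(\zeta-1)T(\zeta)\le2(\zeta-1),$$
so the squared Frobenius norm of $(\zeta-1)\Gamma$ is at most $C(\zeta-1)N$ for large $N$.

Let $\mathbf n$ be a standard normal vector. By Markov's inequality, with probability at least $1/2$,
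$$\|\mathbf n\|^2\le CN,\qquad\|(\zeta-1)\Gamma\mathbf n\|^2\le C(\zeta-1)N,\qquad\sum_i(\Gamma\mathbf n)_i^4\le C_\zeta N.$$
Call this event $\mathcal A$. On $\mathcal A$, the point $w=w^*+\delta\Gamma\mathbf n$ lies in $\mathcal S$ when $\delta$ is small. By (5), $\|F(w^*)\|=o(\sqrt N)$. The derivative of $F$ at $w^*$ is $I-HD$, and $(I-HD)\Gamma=I-(\zeta-1)\Gamma$. Taylor's formula therefore gives, on $\mathcal A$,
$$\|F(w)/\delta-\mathbf n\|\le\big(C\sqrt{\zeta-1}+C_\zeta\delta+o(1)\big)\sqrt N.$$
Change variables to $\mathbf n$ and keep only the Gaussian part of $\chi$. Then
$$\mathcal Z\ge(1-\delta)^N|\det\Gamma|\;\mathbb E_{\mathbf n}\Big[1_{\mathcal A}\,e^{(\|\mathbf n\|^2-\|F(w)/\delta\|^2)/2}\Big]\ge e^{N(-\mathcal L+\text{err})}.\tag{8}$$

3) *Lindeberg replacement.* Fix $w$, and regard $\prod_i\chi(F_i(w))$ as a function $\Psi(t)$ of one entry $t=H_{ij}=H_{ji}$. Since $|f|\le2$, we have $|\Psi^{(l)}(t)|\le C_\delta e^{C_\delta|t|}\Psi(0)$ for $l\le3$. Expand $\Psi$ to second order. Replacing the entry by an $\mathcal N(0,1/N)$ variable multiplies the expectation by $1+O_\delta(N^{-3/2})$. Inserting an $\mathcal N(0,2/N)$ diagonal entry multiplies it by $1+O_\delta(N^{-1/2})$.

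These bounds are uniform in $w$ and in the other entries. Up to a factor $e^{O_\delta(\sqrt N)}$, we may thus compute $\mathbb E_H\mathcal Z$ with $H$ from the Gaussian orthogonal ensemble.

4) *Upper bound.* Let $x=f(w)$ and $\tilde q=\langle x^2\rangle$. Now $Hx$ is centered normal with covariance $\tilde qI+xx^T/N$. Completing the square, its density at $t\in\mathbb R^N$ is
$$p_x(t)=\frac{(2\pi\tilde q)^{-N/2}}{\sqrt2}\exp\Big(-\frac{\|t-Bx\|^2}{2\tilde q}+N\Big[\Big(\frac{\tilde r}2-B\Big)^2-\frac{B^2}2\Big]\Big),$$
where $\tilde r=\langle tx\rangle/\tilde q$. We have
$$\mathbb E_H\mathcal Z=\int\prod_i\chi(v_i)\int_{\mathcal S}p_x(w+c\mathbf 1-v)\,dw\,dv.$$
For small $\mathcal U$ we have $\tilde q\ge q/2$ on $\mathcal S$, so the inner integral is at most $e^{CN}$, with $C$ independent of $\delta$. The region $\langle|v|\rangle>\sqrt\delta$ has $\chi$-mass at most $3^Ne^{-N/\sqrt\delta}$, so it is negligible.

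For each remaining $v$, substitute $z=(w+c\mathbf 1-Bf(w)-v)/\sqrt q$. This map is injective, with Jacobian determinant $q^{-N/2}\prod_i(1-Bf'(w_i))$. Averages of Lipschitz functions are continuous in $\mathcal W_1$. Hence, uniformly on $\mathcal S$, the quantities
$$\tilde q,\qquad\tilde r,\qquad\langle\log(1-Bf'(w))\rangle,\qquad\langle\psi(z)\rangle$$
are within err of $q$, $r$, $\mathbb E\log(1-BV)$ and $\mathbb E\psi(Z)$, respectively. We may therefore insert the factor $\exp(\sum_i\psi(z_i)-N\,\mathbb E\psi(Z))$ at cost $e^{N\,\text{err}}$. Extending the integral to all $z\in\mathbb R^N$ gives
$$N^{-1}\log\mathbb E_H\mathcal Z\le(r/2-B)^2-\mathcal L-\mathbb E\psi(Z)+\log\mathbb Ee^{\psi(G)}+\text{err}.\tag{9}$$

Together, (7), (8) and (9) give $\mathbb E\psi(Z)-\log\mathbb Ee^{\psi(G)}\le(r/2-B)^2$. Proposition 2(ii) completes the proof. ∎

### C. Allocation Near the Dissensus Threshold

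One more lemma is needed, to rule out opinions concentrated on a few agents. Let $\Pi_U$ be the coordinate projection onto a set $U$ of agents.

**Lemma 6.** *Almost surely, $\lambda_{\max}(H+\Pi_U)\le2+o(1)$ for every sequence of sets $U$ with $|U|=o(N)$.*

*Proof.* Fix rationals $\zeta>\zeta'>2$ and a unit vector $v$. By Proposition 1(i) and (ii), the median of $\lambda_{\max}(H+vv^T)$ is below $\zeta'$ for large $N$, uniformly in $v$. This eigenvalue is a convex $O(N^{-1/2})$-Lipschitz function of the edge indicators. So it exceeds $(\zeta+\zeta')/2$ with probability at most $Ce^{-N/C}$.

Unit vectors supported on at most $\delta N$ coordinates have a net of accuracy $(\zeta-\zeta')/8$ with at most $\binom N{\lfloor\delta N\rfloor}C^{\delta N}$ elements. For small $\delta$, a union bound shows that almost surely, for large $N$, all such vectors satisfy $H+vv^T\prec\zeta I$. Then $v^T(\zeta I-H)^{-1}v<1$. Thus $\Pi_U(\zeta I-H)^{-1}\Pi_U\preceq I$ whenever $|U|\le\delta N$, which is equivalent to $H+\Pi_U\preceq\zeta I$. ∎

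**Theorem 2 (Allocation Curve Near Threshold).** *There are absolute constants $\kappa_0\in(1,4/3]$ and $C_0$ with the following property. Let Assumption 2 hold with $\kappa\le\kappa_0$, and put $\beta_c=\sqrt{1-1/\kappa}$. Almost surely, for every choice of stable equilibria $x^N$ on $\mathcal G_N$:*

*(i) If $|\beta|<\beta_c$, then*
$$\limsup_{N\to\infty}\Big|y(x^N)-\frac12+\sqrt{\frac2\pi}\,\beta\sqrt{\beta_c^2-\beta^2}\Big|\le C_0\,\beta_c^2\sqrt{\beta_c^2-\beta^2}.$$

*(ii) If $\beta_c<|\beta|<1$, then $\langle(x^N)^2\rangle\to0$ and*
$$y(x^N)\to\Phi\Big(\operatorname{sgn}(\beta)\sqrt{B_0^{-2}-1}\Big),$$
*where $B_0\in(0,1)$ solves $B_0+B_0^{-1}=2/(\kappa(1-\beta^2))$.*

*Proof.* Write $\epsilon=\beta_c^2$ and $\theta=1-\beta^2$. In steps 1–6 we consider any limit with $q>0$, and put $\xi=X/\sqrt q$ and $\eta=\sqrt{\epsilon q}$. Thus $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Constants in these steps are absolute, and we take $\kappa_0$ close enough to $1$.

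1) *First bounds.* Since $\mathbb EX=0$ and $W=\frac2\kappa\operatorname{artanh}(X-\beta)$,
$$r=\frac2{\kappa q}\,\mathbb E\Big[X\int_0^X\frac{dt}{1-(t-\beta)^2}\Big].\tag{10}$$
The integrand is at least $1+(t-\beta)^2$. With $r\le2$, this gives
$$\mathbb E\big[\xi^2(\beta^2-\beta X+X^2/3)\big]\le\kappa-1.$$
The quadratic in parentheses is at least $\max(\beta^2/4,X^2/12)$, and $\mathbb E\xi^4\ge1$. Therefore
$$\beta^2+q\le C\epsilon,\qquad q+|\beta|\sqrt q\le C\eta,\qquad\eta\le C\epsilon.$$

2) *A chain of inequalities.* Let $P(t)=qt^4/3-\beta\sqrt q\,t^3$. By convexity, the integrand in (10) is also at least $1/\theta+(t^2-2\beta t)/\theta^2$. Jensen's inequality in (6) gives $B+1/B\le1/\mathbb EV$, and $\mathbb EV=\kappa(\theta-q)/2$. Hence
$$\frac2{\kappa\theta}\Big(1+\frac{\mathbb EP(\xi)}\theta\Big)\le r\le2\le B+\frac1B\le\frac2{\kappa(\theta-q)}.\tag{11}$$
The difference between the two ends is
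$$h=\frac2{\kappa\theta^2}\Big(q-\mathbb EP(\xi)+\frac{q^2}{\theta-q}\Big).\tag{12}$$
Since $P(t)\ge-\beta^2t^2$, we have $0\le h\le C\epsilon$.

3) *The corrected input is nearly Gaussian.* Let $\sigma^2=\operatorname{Var}Z$ and $\mathcal K=\mathrm{KL}((Z-\mathbb EZ)/\sigma)$. Then
$$\mathrm{KL}(Z)=\mathcal K+\tfrac12(\mathbb EZ)^2+\ell(\sigma),\qquad\ell(\sigma)=\tfrac12(\sigma^2-1)-\log\sigma.$$
Put $B=e^{-\tau}$ and $h_0=B+1/B-r\in[0,h]$. By (11), $\tau^2\le2\cosh\tau-2\le h$. Also
$$\sigma\ge\mathbb E[\xi Z]=r-B=e^\tau-h_0.$$
The function $\ell$ is convex, with $\ell'(e^\tau)=2\sinh\tau\ge0$ and $\ell(e^\tau)-\sinh^2\tau=\frac12\sinh2\tau-\tau\ge0$. So $\ell(\sigma)\ge\sinh^2\tau-2h_0\sinh\tau$.

Lemma 5 reads $\mathrm{KL}(Z)\le(\sinh\tau-h_0/2)^2$. In particular $\sigma\le C$. On subtracting $\ell(\sigma)$, the terms $\sinh^2\tau$ cancel, leaving
$$\mathcal K\le h_0\sinh\tau+h_0^2/4\le Ch^{3/2}.\tag{13}$$

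4) *The opinion is nearly Gaussian.* The variable $Z$ is a strictly increasing function of $X$. Let $Y$ be $Z$ minus the value of this function at $X=0$. Then $\xi=\Xi(Y)$ for an increasing function $\Xi$ on $\mathbb R$ with $\Xi(0)=0$. Writing $v(t)=\frac\kappa2\big(1-(\sqrt q\,\Xi(t)-\beta)^2\big)$, we have
$$\Xi'=\frac v{1-Bv}\in(0,2],\qquad\Xi''=\frac{\kappa(\beta\sqrt q-q\,\Xi)\,\Xi'}{(1-Bv)^2}.\tag{14}$$
In particular, $|\Xi''(t)|\le C\eta(1+|t|)$.

Let $\mu=\mathbb EY$ and $L=\Xi'(0)$. Where $|\Xi|\le2$ we have $\Xi'\ge1/3$. So $L\ge1/3$, and $|Y|\le6$ on the event $|\xi|\le2$. That event and the event $|Y-\mu|\le2\sigma$ each have probability at least $3/4$. They intersect, so $|\mu|\le C$.

By (13) and Proposition 2(iii), we can couple $Y$ with $G$ so that
$$\|\xi-\Xi(\mu+\sigma G)\|_2\le Ch^{3/4}.\tag{15}$$
The bound on $\Xi''$ then gives $\|\xi-L\mu-L\sigma G\|_2\le C(h^{3/4}+\eta)$. Comparing means and standard deviations, and writing $\omega=\|\xi-G\|_2$, we obtain
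$$|\mu|+|L\sigma-1|+\omega\le C(h^{3/4}+\eta).\tag{16}$$

5) *Closing the estimate.* We have $P''\ge-9\beta^2/4$, $\mathbb EP(G)=q$ and $\|P'(G)\|_2\le C\eta$. Expanding $P(\xi)$ about $G$ gives
$$\mathbb EP(\xi)\ge q-C\eta\omega-C\omega^2.$$
By (12) and (16), $h\le C\eta^2+Ch^{3/2}$. Since $h\le C\epsilon$ is small, it follows that $h\le C\eta^2=C\epsilon q$. The right end of (11) lies in $[2,2+h]$, so
$$0\le q-(\beta_c^2-\beta^2)\le C\epsilon q.\tag{17}$$
Thus $q>0$ forces $|\beta|<\beta_c$ and $q=(1+O(\epsilon))(\beta_c^2-\beta^2)$.

6) *Counting positive opinions.* Now $B=1+O(\epsilon)$, so (14) gives $\Xi'(t)=1+O(\epsilon(1+t^2))$ and
$$\Xi''(t)=4\beta\sqrt q-4qt+O\big(\epsilon\eta(1+|t|^3)\big).$$
By (16), $\mu=O(\eta)$ and $\sigma=1+O(\epsilon)$. Integrating twice and taking expectations,
$$\mathbb E\,\Xi(\mu+\sigma G)=\mu+2\beta\sqrt q+O(\epsilon\eta).$$
By (15) and $\mathbb E\xi=0$, the left side is $O(\eta^{3/2})$. Since $\eta^{3/2}\le C\epsilon\sqrt q$, we get $\mu=-2\beta\sqrt q+O(\epsilon\sqrt q)$.

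Finite entropy implies that $Y$ has no atom at zero, so $y(x^N)\to\mathbb P(Y\ge0)$ along the limit. By (13) and Proposition 2(iii),
$$\mathbb P(Y\ge0)=\Phi(\mu/\sigma)+O(\eta^{3/2})=\frac12-\sqrt{\frac2\pi}\,\beta\sqrt q+O(\epsilon\sqrt q).\tag{18}$$

7) *Part (i).* The inequality $2\le B+1/B\le1/\mathbb EV$ does not require $q>0$. It gives $q\ge\beta_c^2-\beta^2$ in every limit. If $|\beta|<\beta_c$, every limit therefore has $q>0$. Lemma 3, (17) and (18) prove (i).

8) *Part (ii): reduction to a linear system.* Let $|\beta|>\beta_c$. By step 5 every limit has $q=0$, so $\langle x^2\rangle\to0$. Put $w_0=f^{-1}(0)$. By (5), $c_N\to-w_0=\frac2\kappa\operatorname{artanh}\beta$. So $\langle x\rangle$ eventually has the sign of $\beta$.

Write $w-w_0\mathbf 1=\Delta x$, where the diagonal matrix $\Delta$ holds the difference quotients of $f^{-1}$ between $0$ and $x_i$ (the derivative if $x_i=0$). All its entries are at least $2/\kappa\ge3/2$. Outside a set $U$ of $o(N)$ agents, they tend uniformly to $\zeta_0=2/(\kappa\theta)>2$.

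Choose $2<\zeta_1<\min(\zeta_0,5/2)$. Then $\Delta\succeq\zeta_1I-\Pi_U$ for large $N$, and Lemma 6 gives
$$J:=\Delta-H-R\succeq(\zeta_1-2-o(1))I.$$
By (5), $x$ is a scalar multiple of $J^{-1}\mathbf 1$. Since $\mathbf 1^TJ^{-1}\mathbf 1>0$, the scalar has the sign of $\beta$.

9) *Part (ii): the Gaussian limit.* The generating function of the Chebyshev polynomials gives
$$e:=(\zeta_0I-H)^{-1}\mathbf 1=\sum_{j\ge0}B_0^{j+1}e_j.$$
The underlying operator series converges geometrically, uniformly over $\|H\|\le\zeta_1$. By Proposition 1(iv), the empirical law of $e$ tends in $\mathcal W_2$ to $\mathcal N\big(B_0,\,B_0^4/(1-B_0^2)\big)$. In particular, $\|\Pi_Ue\|=o(\sqrt N)$.

Next, $J^{-1}\mathbf 1-e=J^{-1}(\zeta_0I-\Delta+R)e$. Both $J^{-1}$ and $J^{-1}\Delta=I+J^{-1}(H+R)$ have bounded norm. Splitting $e$ over $U$ and its complement shows that $\|J^{-1}\mathbf 1-e\|=o(\sqrt N)$. Thus $J^{-1}\mathbf 1$ has the same Gaussian limit as $e$. This law gives mass $\Phi\big(\sqrt{B_0^{-2}-1}\big)$ to the positive half-line, which proves (ii). ∎

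By part (i), whenever $2C_0\beta_c^2<\beta<\beta_c$, every stable equilibrium eventually puts a strict minority on the favored task. To leading order, the allocation falls to $\frac12-\beta_c^2/\sqrt{2\pi}$ at $\beta=\beta_c/\sqrt2$ and returns to $\frac12$ as $\beta\uparrow\beta_c$. By part (ii), it then rises to $1$. On this rising branch the bias has already driven the mean square opinion to zero.

### D. Consequences for the Adaptive Bias

Consider repeated rounds with fixed $N,d,u,\alpha,\gamma$ and a fixed target $\hat y\in(0,1)$. In round $n$ the group uses the bias $\beta_n$ and settles at a stable equilibrium with allocation $y_n$. The round-by-round form of the controller in [1] starts at $\beta_0=0$ and sets
$$\beta_{n+1}=\beta_n-\eta_0(y_n-\hat y)\qquad\text{whenever }y_n-\hat y>1/N.\tag{19}$$

**Corollary 1.** *Suppose the graph in each round satisfies Assumption 1 with $\mathcal E\le\mathcal E_0$. The graphs and the stable equilibria may otherwise be arbitrary.*

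*(i) The constant bias $b=u(1-2\hat y)$ gives $|y_n-\hat y|\le\mathcal E_0/(1-|1-2\hat y|)$ in every round.*

*(ii) Let $0<\eta_0\le\delta<1/2$ and $\hat y<\frac12-\mathcal E_0/\delta-1/N$. Under (19), some round has $y_n\ge1-\delta-\mathcal E_0/\delta$.*

*Proof.* Part (i) is Theorem 1. For (ii), while $-1+\delta\le\beta_n\le0$, Theorem 1 gives $y_n\ge\frac12-\mathcal E_0/\delta>\hat y+1/N$. So the bias falls in each such round by at least $\eta_0/N$ and at most $\delta$. It must enter $[-1+\delta,-1+2\delta]$, where Theorem 1 gives the claim. ∎

When $\mathcal E_0$ and the gain are small, the controller is thus asked for a minority on task 1 and at some round assigns almost everyone to it. The rule in (i) needs no measurement of the allocation.

## V. EXAMPLES

The examples below are evaluated by hand. We report no simulations.

### A. An Explicit Network

The Paley graph on $N=10009$ vertices has $k=5004$ and $\lambda=(1+\sqrt N)/2$. Take $d=u=1$, $\alpha=0$ and $\gamma=-1$. Then $\mathcal E<0.036$. With $b=1/2$, every stable equilibrium assigns between 17% and 33% of the agents to task 1. With $b=-1/2$, it assigns between 67% and 83%.

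### B. The Population Game of [1]

The run displayed in [1] uses a Watts–Strogatz graph of mean degree $10$, with $\alpha=0.3$ and $\gamma=-0.03$. These values satisfy $\alpha+10\gamma=0$. On an exactly $10$-regular graph this means $M\mathbf 1=0$, so $x-\beta\mathbf 1$ obeys the unbiased dynamics. The bias then translates each equilibrium, and its allocation is nondecreasing in $\beta$. This is consistent with Theorem 1, since here $\mathcal E\ge2a/(gk)=2$. Our results concern networks in which the total competition $|\gamma|k$ greatly exceeds the self-reinforcement $\alpha$.

## VI. CONCLUSION

In the two regimes studied, the bias determines the allocation of every stable equilibrium up to the stated errors. On quasi-random graphs with fixed parameters and density bounded away from one, the curve is $(1-b/u)/2$ for $|b|<u$. On dense Erdős–Rényi graphs sufficiently near threshold, it dips below one half before it rises.

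We have not computed $\kappa_0$, so we do not claim that Theorem 2 covers the ratio $u/u^*=1.1$ used in [1]. Whether the reversal occurs for every $\kappa\in(\kappa_0,16]$ remains open, as does the curve near threshold on sparse graphs.
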